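# Two Programs, Few Worlds – A Complete Identifier for Structures of Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rückschloß and Weitkämper showed that faithfully indistinguishable structures of probabilistic logic programs have equivalent Pearl identifiers. We replace this necessary condition by one that is necessary and sufficient for two structures to induce the same set of distributions, with no faithfulness assumption. It covers all structures with strictly positive distributions. It also covers all *anchored* structures, in which every positive recursion among random predicates passes through a predicate with an unconditional probabilistic fact. We prove that only worlds with boundedly many true atoms have to be compared, so equivalence on a database is decidable in polynomial time. For anchored structures without an internal part, equivalence with database-independent parameters is decidable over all databases at once. For unrestricted structures, equivalence on a database is coNP-complete.

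**Keywords:** Probabilistic Logic Programming; Equivalence of Program Structures; Faithful Indistinguishability; Small Model Property; Causal Structure Discovery

## 1 Introduction

A program learned from observations supports causal conclusions only if its rivals can be ruled out. This leads to the question of when two *program structures*, i.e. programs whose probabilities are left open, describe the same distributions.

Rückschloß and Weitkämper [RW] attach to each structure a Datalog program, its *Pearl identifier*, which lists the adjacencies and unshielded colliders of the ground graphs. Assuming that faithful parameters exist, they prove that faithfully indistinguishable structures have equivalent Pearl identifiers [RW, Theorem 5]. They leave open both the converse and a justification for working with faithfulness. A variant of their running example shows what the Pearl identifier misses.

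**Example 1** *In the structure $\mathbf P_1$, wealth arises spontaneously or is inherited:*

```
wealth(X) : _.
wealth(Y) : _ :- wealth(X), ancestor(X,Y).
```

*Let $\mathbf P_2$ have $ancestor(Y,X)$ in place of $ancestor(X,Y)$. On a single line of descent $p_1,\dots,p_n$ with $n\ge2$, both ground graphs are complete, so the Pearl identifiers agree. Give the clauses of $\mathbf P_1$ probabilities $\alpha,\beta\in(0,1)$. The probability that $p_i$ alone is wealthy is $\alpha(1-\alpha)^{n-1}(1-\beta)^{n-i}$, which strictly increases with $i$. Under $\mathbf P_2$ it never increases with $i$. Hence the two structures induce different sets of distributions.*

Here, worlds with one true atom settle the matter. We show that for a broad class of structures, worlds with *boundedly many* true atoms always do, with a bound independent of the database. This yields a complete identifier (Theorem 3) and a decision procedure that ranges over all databases (Theorem 4). Theorem 5 marks the limits of both results.

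The closest work concerns conditional independence. Lee and Honavar [LH16] characterize Markov equivalence of relational causal models. Faithfulness is established in [RW23] for programs with unnegated causes and singly connected ground graphs, and Wurm, Rückschloß and Weitkämper [WRW26] orient edges under faithfulness and prescribed symmetries. These results do not decide whether two sets of distributions are equal. Equality of the distributions of two given Bayesian networks is coNP-complete [Bh23, Theorem 9].

It is classical that a strictly positive distribution with factors of bounded size is determined by the worlds close to a default world; see [AKN06]. That argument does not apply here, since the number of parents of an atom grows with the database and many worlds may have probability zero. Our main idea is to take a minimal world on which two programs disagree and to remove its last atom with respect to each of the two causal orders. All but boundedly many factors then cancel. What remains is a sum of eight exponentials of low-degree polynomials, and such a sum cannot single out one vertex of a large Boolean cube.

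## 2 Preliminaries

We use the framework of [RW]. Fix a finite multisorted relational language with constants and equality, whose predicates are **external**, **internal** or **random**. Literals built from equality or from predicates of the first two kinds are **logical**.

**Definition 1 (Program Structure)** *A **program structure** $\mathbf P=(\mathbf R,\mathbf I,\mathbf C)$ has three parts. The **internal part** $\mathbf I$ is a stratified Datalog program defining the internal predicates. The finitely many **constraints** in $\mathbf C$ have the form $\bot\leftarrow L_1,\dots,L_n$ with logical literals $L_i$. The finitely many **random clauses** $RC\in\mathbf R$ have the form*
$$\mathrm{effect}(RC):\_\leftarrow\mathrm{causes}(RC)\cup\mathrm{cond}(RC),$$
*with a random atom as effect, random literals as causes and logical literals as condition.*

*A **choice of parameters** is a map $\pi:\mathbf R\to[0,1]$. It is **proper** if its values lie in $(0,1)$. An **external database** $\mathcal E$ is a finite structure for the external predicates, with non-empty sorts and unique names, whose expansion $\mathcal E^{\mathbf I}$ by $\mathbf I$ satisfies $\mathbf C$.*

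We allow repeated variables, which [RW] express through equalities.

The **ground variables** of $\mathcal E$ are the random atoms over its individuals. A **ground clause** is a pair $c=(RC,\kappa)$, where $\kappa$ interprets the variables of $RC$ and satisfies $\mathrm{cond}(RC)$ in $\mathcal E^{\mathbf I}$. It inherits an effect, causes and the probability $\pi(c):=\pi(RC)$. The atoms occurring unnegated among its causes are its **positive causes**, and those occurring negated are its **negative causes**. The **ground graph** has an edge from each of these atoms to the effect of $c$.

**Assumption 1** *As in [RW], all ground graphs are acyclic, and two structures $\mathbf P_{1/2}$ under comparison have the same language and the same external databases.*

A **world** $\omega$ is a set of ground variables, read as the set of true ones. A ground clause **fires** in $\omega$ if $\omega$ contains all of its positive and none of its negative causes. Under the FCM-semantics, every ground clause $c$ is switched on independently with probability $\pi(c)$. A ground variable is true if it is the effect of a clause that is switched on and fires. The induced distribution is therefore
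$$\mu_{\mathbf P}^{\pi,\mathcal E}(\omega)=\prod_{G\notin\omega}q(G,\omega)\prod_{G\in\omega}\bigl(1-q(G,\omega)\bigr),\qquad q(G,\omega):=\prod_{\substack{c\text{ fires in }\omega\\ \mathrm{effect}(c)=G}}(1-\pi(c)).\tag{1}$$

Call $\omega$ **possible** if each $G\in\omega$ is the effect of a ground clause that fires in $\omega$. By (1), all other worlds have probability zero, and possible worlds have positive probability when $\pi$ is proper. We write $\mathcal D(\mathbf P,\mathcal E)$ for the set of all distributions $\mu_{\mathbf P}^{\pi,\mathcal E}$. As a continuous image of a cube, this set is compact.

Every d-separation in the ground graph yields a conditional independence of (1) [VP90]. A choice of parameters is **faithful** on $\mathcal E$ if there are no further conditional independencies.

We also need the following form of Tarski's decision method [Co75].

**Theorem 1 (Collins)** *Truth in the ordered field of real numbers is decidable for prenex sentences over integer polynomials. For a fixed number of variables, it is decidable in time polynomial in the length of the sentence and the degrees of its polynomials.*

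## 3 Main Results

We begin with the notions to be decided. All proofs are in the appendix.

**Definition 2 (Equivalence)** *Structures $\mathbf P_{1/2}$ are **equivalent on $\mathcal E$** if $\mathcal D(\mathbf P_1,\mathcal E)=\mathcal D(\mathbf P_2,\mathcal E)$. They are **uniformly equivalent** over a class of databases if for every $\pi_1$ there is one $\pi_2$ with $\mu_{\mathbf P_1}^{\pi_1,\mathcal E}=\mu_{\mathbf P_2}^{\pi_2,\mathcal E}$ for all $\mathcal E$ in the class, and vice versa.*

*We say that $\mathbf P_2$ **faithfully represents** $\mathbf P_1$ on $\mathcal E$ if every faithful $\pi_1$ induces the same distribution as some faithful $\pi_2$. If this holds in both directions, $\mathbf P_{1/2}$ are **faithfully indistinguishable on $\mathcal E$**.*

Definition 7 of [RW] spells out one of these two directions, and Assumption 3 there postulates that faithful parameters exist. Under that assumption, Meek's density argument [Me95] closes the gap between faithful indistinguishability and equivalence.

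**Proposition 1** *Suppose both $\mathbf P_{1/2}$ have a faithful choice of parameters on $\mathcal E$.*

i) *$\mathbf P_2$ faithfully represents $\mathbf P_1$ on $\mathcal E$ if and only if $\mathcal D(\mathbf P_1,\mathcal E)\subseteq\mathcal D(\mathbf P_2,\mathcal E)$ and the ground graphs have the same d-separations.*

ii) *$\mathbf P_{1/2}$ are faithfully indistinguishable on $\mathcal E$ if and only if they are equivalent on $\mathcal E$.*

Without that assumption, the Pearl identifier may separate equivalent structures.

**Example 2** *Consider the clauses $a:\_$ and $b:\_\leftarrow a$ and $c:\_\leftarrow a,b$. Since $b$ implies $a$, deleting $a$ from the last clause changes no distribution. However, it removes the adjacency between $a$ and $c$.*

We therefore study equivalence directly.

**Problem 1** *Find an identifier that can be evaluated in polynomial time and that agrees for two structures on $\mathcal E$ if and only if they are equivalent on $\mathcal E$.*

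Theorem 5 will show that some restriction is needed unless $\mathrm P=\mathrm{NP}$. Ours says that each true atom relies on only boundedly many other true atoms.

**Definition 3 (Shallow & Anchored Structures)** *Let $s\ge1$. A structure is **$s$-shallow** on $\mathcal E$ if every possible world $\omega$ carries a partial order $\preceq$ such that all downward closed subsets of $\omega$ are possible and $|\{H:H\preceq G\}|\le s$ for all $G\in\omega$.*

*A **leak** for a random predicate $t$ is a clause $t(X_1,\dots,X_n):\_$ with distinct variables and empty body. Draw an arrow $r\to t$ if $t$ has no leak and some clause with effect predicate $t$ has a positive cause with predicate $r$. The structure is **anchored** if these arrows form no directed cycle or loop.*

If all worlds are possible, the trivial order shows that the structure is $1$-shallow. Thus every structure that induces a strictly positive distribution on $\mathcal E$ is covered. Anchored structures include those without recursion among the random predicates, as in Example 2, and those with a leak for each recursive random predicate, as in Example 1. Negation and the internal part are unrestricted.

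**Proposition 2** *Suppose an anchored structure has at most $d$ causes per clause and no directed path of more than $h$ arrows. Then it is $(1+d+\dots+d^h)$-shallow on every external database.*

Programs cannot be compared one ground variable at a time, because edges can be reversed even between variables with arbitrarily many parents.

**Example 3** *Consider the program*

```
x : 0.75.    y : 0.75.    y : 0.5 :- x.
z : 0.5.     z : 0.5 :- y.    z : 0.5 :- \+x.
```

*Put $a=1/4$. The worlds $\{x\}$ and $\{z\}$ both have probability $a^2(1-a)$, and the worlds $\{x,y\}$ and $\{y,z\}$ both have probability $a(1-a)(1-a/2)$. Exchanging $x$ and $z$ thus reverses all edges and preserves the distribution. This remains true if we add any number of further causes, each acting on $x$, $y$ and $z$ with one common probability, since conditioning on them only changes $a$.*

Nevertheless, equality of distributions is a local property. Define
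$$L(m,0):=1,\qquad L(m,d):=\sum_{j=1}^m L(j!,\,d-1),\qquad N(s,d):=s\cdot L(8,d)+1.$$
Note that $L(8,1)=8$ and $L(8,d)\ge L(2,d)=d+1$.

**Theorem 2 (Locality)** *Let $\mathbf P_{1/2}$ have at most $d$ causes per clause, and let $\mathbf P_1$ be $s$-shallow on $\mathcal E$. Let $\pi_1$ be proper and let $\pi_2$ take values in $[0,1)$. If the two induced distributions agree on all worlds $\omega$ with $|\omega|\le N(s,d)$, then they are equal.*

For instance, consider two leaky noisy-or networks with proper parameters on arbitrary acyclic graphs. They define the same distribution as soon as they agree on the worlds with at most nine true variables.

To turn Theorem 2 into an identifier, we add counting to Datalog.

**Definition 4 (Counting Identifier)** *The **$N$-th counting identifier** $\mathrm{CID}_N(\mathbf P)$ consists of $\mathbf I$, $\mathbf C$ and the following queries, for $RC\in\mathbf R$, worlds $\omega$ with $|\omega|\le N$ and $G\in\omega$:*

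- *$\mathrm{in}_{RC}(G,\omega)$ counts the ground clauses $(RC,\kappa)$ that fire in $\omega$ and have effect $G$.*
- *$\mathrm{out}_{RC}(\omega)$ counts the ground clauses $(RC,\kappa)$ that fire in $\omega$ and have their effect outside $\omega$.*

*Its **value** $\mathcal D_N(\mathbf P,\mathcal E)$ on $\mathcal E$ is the image of $[0,1]^{\mathbf R}$ under the polynomial map with coordinates*
$$\prod_{RC}(1-\pi(RC))^{\mathrm{out}_{RC}(\omega)}\prod_{G\in\omega}\Bigl(1-\prod_{RC}(1-\pi(RC))^{\mathrm{in}_{RC}(G,\omega)}\Bigr),\qquad|\omega|\le N.\tag{2}$$

Once the predicates of the atoms in $\omega$ are fixed, each query counts the solutions of a quantifier-free formula over $\mathcal E^{\mathbf I}$, with the arguments of these atoms as parameters. Hence $\mathrm{CID}_N(\mathbf P)$ is a finite object that depends only on $\mathbf P$ and $N$. By (1), the expression (2) is the probability of $\omega$.

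**Example 4** *For the inheritance clause of Example 1, $\mathrm{out}_{RC}(\{wealth(p)\})$ is the number of descendants of $p$ in $\mathbf P_1$ and the number of ancestors of $p$ in $\mathbf P_2$.*

Our main theorem solves Problem 1 for shallow structures.

**Theorem 3 (Completeness of the Counting Identifier)** *Let $\mathbf P_{1/2}$ have at most $d$ causes per clause and be $s$-shallow on $\mathcal E$. For $N:=N(s,d)$ the following statements are equivalent:*

a) *$\mathbf P_{1/2}$ are equivalent on $\mathcal E$.*

b) *The identifiers $\mathrm{CID}_N(\mathbf P_{1/2})$ have the same value on $\mathcal E$.*

*If both structures have a faithful choice of parameters on $\mathcal E$, these statements are also equivalent to:*

c) *$\mathbf P_{1/2}$ are faithfully indistinguishable on $\mathcal E$.*

*For fixed $\mathbf P_{1/2}$ and $s$, statement b) is decidable in time polynomial in the size of $\mathcal E$.*

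For anchored structures, Proposition 2 provides one $N$ for all databases. In particular, under the assumptions of [RW], two anchored structures are faithfully indistinguishable on every database *if and only if* their counting identifiers have the same value on every database.

**Remark 1** *If all worlds are possible for $\mathbf P_1$, the proof also shows that $\mathcal D(\mathbf P_1,\mathcal E)\subseteq\mathcal D(\mathbf P_2,\mathcal E)$ if and only if $\mathcal D_N(\mathbf P_1,\mathcal E)\subseteq\mathcal D_N(\mathbf P_2,\mathcal E)$. With Proposition 1 i), this handles the one-directional notion in that case.*

The probabilities of a lifted program are usually meant to be the same for all databases. The corresponding notion, uniform equivalence, has a small model property.

**Theorem 4 (Small Databases Suffice)** *Let $\mathbf P_{1/2}$ be anchored, with empty internal parts and with at most $d$ causes and $v$ variables per random clause. Let $s$ be the larger of their bounds from Proposition 2. Let $a$ be the maximal arity of a random predicate, and let $b$ be the number of constants plus the number of sorts.*

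*Then $\mathbf P_{1/2}$ are uniformly equivalent over all external databases if and only if they are uniformly equivalent over those with at most*
$$M:=b+2a+L\bigl(8,\,v(1+ds)\bigr)$$
*individuals. In particular, uniform equivalence of such structures is decidable.*

Example 1 falls under this theorem once $ancestor$ is made external and constrained to be irreflexive and transitive.

The bound $L(8,d)$ does not depend on the number of clauses, but it grows like a tower in $d$. For a fixed number of clauses, linear growth suffices.

**Proposition 3** *There is an absolute constant $C\in\mathbb N$ with the following property. If $\mathbf P_{1/2}$ have $k$ random clauses in total, then Theorems 2, 3 and 4 remain true with the function $L(8,\cdot)$ replaced by $n\mapsto C^{k+1}n+1$.*

Finally, we show that the restriction on recursion, the use of counting and the uniformity in Theorem 4 cannot simply be dropped.

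**Theorem 5 (Limits)**

a) *For any fixed structures $\mathbf P_{1/2}$, deciding equivalence on a given database lies in coNP. For some fixed pair with only one recursive random predicate, it is coNP-complete.*

b) *There are structures $\mathbf P_{1/2}$ without causes and without internal parts such that no two stratified Datalog programs give the same answers on exactly those external databases on which $\mathbf P_{1/2}$ are equivalent.*

c) *It is undecidable whether two structures without causes and without internal parts are equivalent on every external database.*

The two structures in b) have the same constraints and edgeless ground graphs. So all their parameters are faithful and their Pearl identifiers coincide, although they are not equivalent on every database. Hence the converse of [RW, Theorem 5] is false.

## 4 Conclusion

For shallow program structures, the counting identifier decides exactly whether two structures induce the same distributions on a database. It needs no faithfulness assumption and runs in polynomial time in the database. For anchored structures without an internal part, the same cancellation argument bounds the size of a distinguishing database and makes uniform equivalence decidable. For arbitrary structures, inequivalence still has certificates of polynomial size, but no polynomial-time test exists unless $\mathrm P=\mathrm{NP}$.

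Our constants are too large for a direct implementation of the complete test, although a disagreement of the identifiers at any level $N$ already refutes equivalence. We leave open whether Theorem 2 holds with a bound that is polynomial in $s$ and $d$ alone.

## Bibliography

[AKN06] Abbeel, P.; Koller, D.; Ng, A. Y.: Learning Factor Graphs in Polynomial Time and Sample Complexity. Journal of Machine Learning Research, 7:1743–1788, 2006.

[Bh23] Bhattacharyya, A.; Gayen, S.; Meel, K. S.; Myrisiotis, D.; Pavan, A.; Vinodchandran, N. V.: On Approximating Total Variation Distance. arXiv:2206.07209, version of 2023.

[BST90] Barrington, D. A. M.; Straubing, H.; Thérien, D.: Non-Uniform Automata over Groups. Information and Computation, 89(2):109–132, 1990.

[Co75] Collins, G. E.: Quantifier Elimination for Real Closed Fields by Cylindrical Algebraic Decomposition. In: Automata Theory and Formal Languages. LNCS 33, Springer, pp. 134–183, 1975.

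[ESS02] Evertse, J.-H.; Schlickewei, H. P.; Schmidt, W. M.: Linear Equations in Variables which Lie in a Multiplicative Group. Annals of Mathematics, 155(3):807–836, 2002.

[IR95] Ioannidis, Y. E.; Ramakrishnan, R.: Containment of Conjunctive Queries: Beyond Relations as Sets. ACM Transactions on Database Systems, 20(3):288–324, 1995.

[LH16] Lee, S.; Honavar, V.: A Characterization of Markov Equivalence Classes of Relational Causal Models under Path Semantics. In: Proceedings of UAI 2016, pp. 387–396, 2016.

[Li04] Libkin, L.: Elements of Finite Model Theory. Springer, 2004.

[Ma93] Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press, 1993.

[Me95] Meek, C.: Strong Completeness and Faithfulness in Bayesian Networks. In: Proceedings of UAI 1995, pp. 411–418, 1995.

[RW] Rückschloß, K.; Weitkämper, F.: Two Programs, one Distribution? – On Distinguishing Structures of Probabilistic Logic Programs.

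[RW23] Rückschloß, K.; Weitkämper, F.: On the Independencies Hidden in the Structure of a Probabilistic Logic Program. In: Proceedings of ICLP 2023. EPTCS 385, pp. 169–182, 2023.

[VP90] Verma, T.; Pearl, J.: Causal Networks: Semantics and Expressiveness. In: Uncertainty in Artificial Intelligence. North-Holland, pp. 69–76, 1990.

[Wi18] Williams, R. R.: Limits on Representing Boolean Functions by Linear Combinations of Simple Functions: Thresholds, ReLUs, and Low-Degree Polynomials. arXiv:1802.09121, 2018.

[WRW26] Wurm, Z.; Rückschloß, K.; Weitkämper, F.: From Probability to Causality in Probabilistic Logic Programming. arXiv:2608.07230, 2026.

## Proof Appendix

We abbreviate $\mu_i:=\mu_{\mathbf P_i}^{\pi_i,\mathcal E}$ and $\mathcal D_i:=\mathcal D(\mathbf P_i,\mathcal E)$.

*Proof of Proposition 1.* i) A conditional independence statement amounts to the vanishing of finitely many polynomials in $\pi_1$. If the statement is not a d-separation, one of these polynomials is non-zero, because a faithful choice exists. There are finitely many statements, so the faithful choices are dense.

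If $\mathbf P_2$ faithfully represents $\mathbf P_1$, the closed set $\mathcal D_2$ therefore contains $\mathcal D_1$. Moreover, some distribution is faithful to both ground graphs, so their d-separations coincide. The converse is immediate from the definitions.

ii) By i) it suffices to show that $\mathcal D_1=\mathcal D_2$ forces the same d-separations. A distribution induced by a faithful $\pi_1$ lies in $\mathcal D_2$. So every d-separation of the second graph is an independence of this distribution, and hence a d-separation of the first graph. The other inclusion follows by symmetry. □

*Proof of Proposition 2.* Let $\omega$ be possible. For each $G\in\omega$ choose a ground clause $c(G)$ with effect $G$ that fires in $\omega$, taking an instance of a leak whenever the predicate of $G$ has one. Let $\preceq$ be the reflexive and transitive closure of the relation "$H$ is a positive cause of $c(G)$".

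Each step of this relation follows an arrow of Definition 3. So $\preceq$ is a partial order, and at most $1+d+\dots+d^h$ elements $H$ satisfy $H\preceq G$.

Let $\eta\subseteq\omega$ be downward closed and $G\in\eta$. The positive causes of $c(G)$ lie in $\eta$, and its negative causes lie outside $\omega$. Hence $c(G)$ fires in $\eta$, and $\eta$ is possible. □

Next we establish the two tools behind Theorem 2. Identify a subset $X$ of a finite set $W$ with its indicator vector $(x_w)_{w\in W}$.

**Definition 5 (Exponential Sum)** *An **exponential sum of length $m$ and degree $d$** on $W$ is a function $f(X)=\sum_{i=1}^m\gamma_i\,e^{p_i(X)}$ of $X\subseteq W$, with $\gamma_i\in\mathbb R$ and real polynomials $p_i$ of degree at most $d$.*

The following lemma is a bounded-length relative of the lower bounds for the AND function studied in [BST90] and [Wi18]. Its proof combines a rank argument with Weyl's device of lowering the degree by taking differences.

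**Lemma 1 (No Isolated Vertex)** *Let $f$ be an exponential sum of length $m$ and degree $d$ on $W$, where $|W|\ge L(m,d)$. If $f(X)=0$ for all non-empty $X\subseteq W$, then $f(\emptyset)=0$.*

*Proof.* We use induction on $d$, for all $m$ simultaneously. For $d=0$ the function $f$ is constant and $W\ne\emptyset$.

Let $d\ge1$ and suppose $f(\emptyset)\neq0$. Put $u_i:=e^{p_i}$ and $U(X):=(u_1(X),\dots,u_m(X))$, so that $f(X)=\gamma\cdot U(X)$. Choose disjoint sets $W_1,\dots,W_m\subseteq W$ with $|W_j|=L(j!,d-1)$.

We claim that for each $0\le j\le m$ there are $j$ non-empty subsets of $W_1\cup\dots\cup W_j$ whose images under $U$ are linearly independent. For $j=m$ this makes $\gamma$ orthogonal to a basis of $\mathbb R^m$, which contradicts $f(\emptyset)\neq0$.

The claim is trivial for $j=0$. Let $X_1,\dots,X_{j-1}$ witness it for $j-1$, and put $X_0:=\emptyset$. The vector $\gamma$ is orthogonal to $U(X_1),\dots,U(X_{j-1})$ but not to $U(X_0)$, so these $j$ vectors are independent. Choose a set $J$ of $j$ indices with $\det(u_i(X_l))_{i\in J,\,0\le l<j}\ne0$. For $Y\subseteq W_j$ define
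$$g(Y):=\det\left(\frac{u_i(X_l\cup Y)}{u_i(Y)}\right)_{i\in J,\;0\le l<j}.$$

In $p_i(X_l\cup Y)-p_i(Y)$ all monomials without a variable from $X_l$ cancel. As $X_l$ is disjoint from $W_j$, this difference has degree at most $d-1$ in $Y$. By the Leibniz formula, $g$ is an exponential sum of length $j!$ and degree $d-1$ on $W_j$.

Since $g(\emptyset)\ne0$, the induction hypothesis gives a non-empty $Y\subseteq W_j$ with $g(Y)\neq0$. Multiplying row $i$ by $u_i(Y)$ shows that the vectors $U(X_l\cup Y)$, $0\le l<j$, are independent. The sets $X_l\cup Y$ are non-empty, so they witness the claim for $j$. □

Now fix $\mathcal E$ and choices $\pi_{1/2}$ with values in $[0,1)$. For $i=1,2$ fix a linear order $<_i$ on the ground variables that extends the ground graph of $\mathbf P_i$. Let $q_i$ be as in (1) and put
$$z_i(\omega):=\prod_G q_i(G,\omega)>0,$$
where $G$ ranges over all ground variables.

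**Definition 6 (Defect)** *For a non-empty world $\eta$ with $<_i$-greatest element $A$, let*
$$\rho_i(\eta):=\left(\frac1{q_i(A,\eta)}-1\right)\frac{z_i(\eta)}{z_i(\eta\setminus\{A\})}.$$
*For a non-empty world $\omega$, let $A_i$ be its $<_i$-greatest element and put $\omega^\circ:=\omega\setminus\{A_1,A_2\}$. The **defect** of $\omega$ is*
$$\delta(\omega):=\begin{cases}\rho_1(\omega)-\rho_2(\omega)&\text{if }A_1=A_2,\\ \rho_1(\omega)\,\rho_2(\omega\setminus\{A_1\})-\rho_2(\omega)\,\rho_1(\omega\setminus\{A_2\})&\text{if }A_1\ne A_2.\end{cases}$$

**Lemma 2 (Cancellation)** *If $\mu_1$ and $\mu_2$ agree on all proper subsets of a non-empty world $\omega$, then*
$$\mu_1(\omega)-\mu_2(\omega)=\delta(\omega)\,\mu_1(\omega^\circ).$$

*Proof.* By (1) we have $\mu_i(\eta)=z_i(\eta)\prod_{G\in\eta}(q_i(G,\eta)^{-1}-1)$. The $<_i$-greatest element $A$ of $\eta$ is not a parent of any $G\in\eta$ in the ground graph of $\mathbf P_i$. So $q_i(G,\eta)=q_i(G,\eta\setminus\{A\})$ for $G\in\eta$, and
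$$\mu_i(\eta)=\rho_i(\eta)\,\mu_i(\eta\setminus\{A\}).\tag{3}$$

If $A_1=A_2$, the lemma follows at once. Otherwise $A_2$ is the $<_2$-greatest element of $\omega\setminus\{A_1\}$. Using (3), the hypothesis and (3) again, we obtain
$$\mu_1(\omega)=\rho_1(\omega)\,\mu_2(\omega\setminus\{A_1\})=\rho_1(\omega)\,\rho_2(\omega\setminus\{A_1\})\,\mu_2(\omega^\circ).$$
Symmetrically, $\mu_2(\omega)=\rho_2(\omega)\rho_1(\omega\setminus\{A_2\})\mu_1(\omega^\circ)$. Subtract and use $\mu_1(\omega^\circ)=\mu_2(\omega^\circ)$. □

*Proof of Theorem 2.* Suppose $\mu_1\neq\mu_2$, and let $\omega$ be an inclusion-minimal world on which they differ. Then $|\omega|>N(s,d)$, so $|\omega^\circ|\ge sL(8,d)$. Lemma 2 gives $\delta(\omega)\ne0$ and $\mu_1(\omega^\circ)>0$.

Thus $\omega^\circ$ is possible for $\mathbf P_1$ and carries a partial order as in Definition 3. Let $W$ be the set of its maximal elements. The sets $\{H:H\preceq G\}$ with $G\in W$ cover $\omega^\circ$, so $|W|\ge L(8,d)$. For $X\subseteq W$ put $f(X):=\delta(\omega\setminus X)$. All the worlds $\omega\setminus X$ have the same greatest elements $A_{1/2}$ as $\omega$.

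Let $X\neq\emptyset$. By minimality of $\omega$, Lemma 2 applied to $\omega\setminus X$ gives $0=f(X)\,\mu_1(\omega^\circ\setminus X)$. The set $\omega^\circ\setminus X$ is downward closed and hence possible. Since $\pi_1$ is proper, we conclude that $f(X)=0$.

Now let $\eta$ be $\omega\setminus X$ with a fixed subset of $\{A_1,A_2\}$ removed. The indicator that a given ground clause fires in $\eta$ is a product of at most $d$ factors, each of which is constant, $x_w$ or $1-x_w$. The functions $\log q_i(G,\eta)$ and $\log z_i(\eta)$ are linear combinations of such indicators, so they are polynomials of degree at most $d$ in $X$.

Each $\rho_i$ occurring in $f$ is therefore a difference of two exponentials of such polynomials, and $f$ is an exponential sum of length $8$ and degree $d$. Lemma 1 yields $\delta(\omega)=f(\emptyset)=0$, a contradiction. □

Theorem 2 excludes the probability $1$, whereas Definition 2 admits it. The next lemma bridges this gap.

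**Lemma 3 (Deterministic Clauses)** *Let $\pi$ be a choice of parameters for $\mathbf P$.*

i) *If no ground clause of probability $1$ fires in a possible world, then replacing all parameters $1$ by $0$ does not change $\mu_{\mathbf P}^{\pi,\mathcal E}$.*

ii) *Let $\mathbf P$ be $s$-shallow on $\mathcal E$ with at most $d$ causes per clause. If a ground clause $c$ of probability $1$ fires in a possible world, then some possible world $\eta$ with $|\eta|\le ds$ has probability zero.*

*Proof.* i) The replaced parameters do not occur in (1) for any possible world. All other worlds have probability zero before and after the replacement.

ii) Let $c$ fire in the possible world $\omega$, and fix a linear order that extends the ground graph. Delete from $\omega$ the effect of $c$ and all later variables. The resulting world is still possible, and $c$ still fires in it. Equip it with a partial order as in Definition 3, and let $\eta$ be the downward closure of the positive causes of $c$.

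Then $\eta$ is possible and $|\eta|\le ds$. Moreover, $c$ fires in $\eta$ and $\mathrm{effect}(c)\notin\eta$. So (1) contains the factor $1-\pi(c)=0$. □

*Proof of Theorem 3.* The set $\mathcal D_N(\mathbf P_i,\mathcal E)$ is a coordinate projection of $\mathcal D_i$, so a) implies b).

Assume b). A world $\omega$ with $|\omega|\le N$ is possible for $\mathbf P_i$ exactly if its coordinate does not vanish identically on $\mathcal D_N(\mathbf P_i,\mathcal E)$. In particular:

$(*)$ Every world of size at most $N$ that is possible for $\mathbf P_2$ is possible for $\mathbf P_1$.

Let $\pi_1$ be proper, and choose $\pi_2$ such that $\mu_1$ and $\mu_2$ agree on all worlds of size at most $N$. By $(*)$, $\mu_2$ is positive on every such world that is possible for $\mathbf P_2$. As $ds\le N$, Lemma 3 allows us to assume that $\pi_2$ takes values in $[0,1)$. Theorem 2 now gives $\mu_1=\mu_2$.

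The proper choices are dense and $\mathcal D_2$ is closed, so $\mathcal D_1\subseteq\mathcal D_2$. By symmetry a) follows. The proof of this inclusion used only $(*)$ and $\mathcal D_N(\mathbf P_1,\mathcal E)\subseteq\mathcal D_N(\mathbf P_2,\mathcal E)$, which proves Remark 1. The assertion about c) is Proposition 1 ii).

For the running time, let $\Omega$ be any set of worlds. The projections of $\mathcal D_{1/2}$ to $\Omega$ coincide exactly if the sentence
$$\forall\pi_1\in[0,1]^{\mathbf R_1}\ \exists\pi_2\in[0,1]^{\mathbf R_2}\ \bigwedge_{\omega\in\Omega}\mu_1(\omega)=\mu_2(\omega)\tag{4}$$
and its mirror image hold.

For fixed structures the number of real variables is fixed. The number $n$ of ground clauses and ground variables is polynomial in the size of $\mathcal E$, and they can be listed in polynomial time. Each $\mu_i(\omega)$ has degree at most $n$ and integer coefficients of absolute value at most $2^n$, and it can be expanded in polynomial time. By Theorem 1, both sentences are decidable in time polynomial in $|\Omega|$ and the size of $\mathcal E$. For b), take $\Omega$ to be the polynomially many worlds of size at most $N$. □

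*Proof of Theorem 4.* Put $D:=v(1+ds)$, and call a database *small* if it has at most $M$ individuals. Assume uniform equivalence over the small databases.

In a database $\mathcal E$, fix a set $K$ of at most $b$ individuals that contains the values of all constants and meets every sort. For a set $X$ of individuals disjoint from $K$, let $\mathcal E-X$ be the substructure obtained by deleting $X$. The internal parts are empty and the constraints are universal, so $\mathcal E-X$ is again an external database. Its ground clauses are those ground clauses $(RC,\kappa)$ of $\mathcal E$ for which $\kappa$ takes no value in $X$. We say that these clauses *survive*.

Let $\pi_1$ be proper, and let $\pi_2$ match it on all small databases. We show that $\pi_2$ matches it on all databases.

*Step 1: We may assume that $\pi_2$ takes values in $[0,1)$.* On a small database the two structures are equivalent and so have the same possible worlds. All of these have positive probability under $\mu_2=\mu_1$.

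Suppose a ground clause $c$ of $\mathbf P_2$ with probability $1$ fires in a possible world of some database $\mathcal E$. Construct $\eta$ as in Lemma 3 ii), using the order and the clauses $c(G)$ from the proof of Proposition 2. Restrict $\mathcal E$ to $K$ together with the values of the interpretations of $c$ and of the clauses $c(G)$, $G\in\eta$.

At most $b+D\le M$ individuals remain. In this small database $\eta$ is possible, $c$ fires in $\eta$, and the effect of $c$ lies outside $\eta$. So $\eta$ has probability zero, a contradiction. Hence Lemma 3 i) applies to every database.

*Step 2: A smallest counterexample.* Suppose $\mu_1\ne\mu_2$ on some $\mathcal E$. Choose $\mathcal E$ with as few individuals as possible, and then an inclusion-minimal world $\omega$ on which the distributions differ. The database $\mathcal E$ has more than $M$ individuals.

Assume first that $\omega\neq\emptyset$. By Lemma 2, $\delta(\omega)\ne0$ and $\omega^\circ$ is possible for $\mathbf P_1$. Choose clauses $c(G)$ and an order $\preceq$ on $\omega^\circ$ as in the proof of Proposition 2. For $G\in\omega^\circ$ let $S(G)$ be the set of values of the interpretations of all $c(H)$ with $H\preceq G$. Then $|S(G)|\le sv$, and $H\preceq G$ implies $S(H)\subseteq S(G)$.

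Let $W$ consist of the individuals that neither lie in $K$ nor occur in $A_1$ or $A_2$. Then $|W|\ge L(8,D)$. For $X\subseteq W$ put
$$\omega_X:=\{A_1,A_2\}\cup\{G\in\omega^\circ:S(G)\cap X=\emptyset\}.$$
This is a world of $\mathcal E-X$, because the arguments of each $G\in\omega^\circ$ lie in $S(G)\cup K$. The restrictions of $<_{1/2}$ extend the ground graphs on $\mathcal E-X$, and $A_{1/2}$ are still the greatest elements of $\omega_X$. Let $f(X)$ be the defect of $\omega_X$, computed in $\mathcal E-X$. Thus $f(\emptyset)=\delta(\omega)\ne0$.

The set $\omega_X^\circ$ is downward closed in $\omega^\circ$, and the clauses $c(G)$ of its elements survive. Hence it is possible for $\mathbf P_1$ on $\mathcal E-X$. For $X\ne\emptyset$ the two distributions agree on $\mathcal E-X$, so Lemma 2 gives $f(X)=0$.

For $G\in\omega^\circ$, the indicator of $G\in\omega_X$ is $\prod_{w\in S(G)\cap W}(1-x_w)$, which has degree at most $sv$. For every other ground variable of $\mathcal E$ this indicator is constant. The indicator that a ground clause survives has degree at most $v$. So the indicator that it survives and fires in $\omega_X$ has degree at most $v+dsv=D$. The same holds after removing a fixed subset of $\{A_1,A_2\}$ from $\omega_X$. As in the proof of Theorem 2, $f$ is an exponential sum of length $8$ and degree $D$. This contradicts Lemma 1.

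If $\omega=\emptyset$, let $W$ be the complement of $K$ and let $f(X)$ be $z_1(\emptyset)-z_2(\emptyset)$, computed in $\mathcal E-X$. This is an exponential sum with two terms and of degree $v\le D$. Since $\mu_i(\emptyset)=z_i(\emptyset)$, it vanishes exactly for $X\neq\emptyset$. This again contradicts Lemma 1.

*Step 3: Conclusion.* An arbitrary $\pi_1$ is a limit of proper choices. A subsequence of the matching choices $\pi_2$ converges, and by continuity its limit matches $\pi_1$ on every database. Exchanging the two structures proves uniform equivalence over all databases. The reverse implication is trivial.

Finally, the small databases can be listed up to isomorphism. Uniform equivalence over them is expressed by two sentences of the form (4), in which the conjunction also runs over this list. Theorem 1 decides these sentences. □

*Proof of Proposition 3.* We use the following result [ESS02, Theorem 1.1]. Let $\Lambda$ be a subgroup of $(\mathbb C^*)^l$ of rank $r$, and let $a_1,\dots,a_l\in\mathbb C^*$. Then $a_1y_1+\dots+a_ly_l=1$ has at most $\exp((6l)^{3l}(r+1))$ solutions in $\Lambda$ for which no non-empty subsum vanishes.

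The preceding proofs use only two facts about $L(8,n)$. The first is $L(8,n)>n$, which the new bound also satisfies. The second is Lemma 1 for sums $f=\sum_i\pm e^{p_i}$ of degree $n$ with at most eight terms. In these applications all values $e^{p_i(X)}$ lie in the multiplicative group generated by the $k$ positive numbers $1-\pi_j(RC)$.

Suppose such an $f$ vanishes exactly on the non-empty subsets of $W$. For each non-empty $X$, partition the terms of $f(X)$ into minimal vanishing subsums. The *type* of $X$ consists of this partition together with the ratios between terms in the same block.

There are boundedly many partitions, each with at most four blocks. Dividing a block by one of its terms gives an equation as above with $l\le7$ and $r\le7k$. Hence at most $C^{k+1}$ types occur, for an absolute constant $C$.

Since $f(\emptyset)\ne0$, each type prescribes some ratio that fails at $\emptyset$. So for each type there is a polynomial $p_i-p_j-\lambda$, with $\lambda\in\mathbb R$, that vanishes on all sets of this type but not at $\emptyset$. The product of these polynomials has degree at most $C^{k+1}n$ and is non-zero exactly at $\emptyset$. Its multilinear reduction is then a non-zero multiple of $\prod_{w\in W}(1-x_w)$. Thus $|W|\le C^{k+1}n$, as required. □

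*Proof of Theorem 5.* a) The polynomials $\mu_1(\omega)-\mu_2(\omega)$ in $(\pi_1,\pi_2)$ have a fixed number of variables and polynomially bounded degree. So a set $\Omega$ of polynomially many worlds spans them all. Any two choices of parameters that agree on $\Omega$ then agree on every world.

Consequently, $\mathcal D_1\ne\mathcal D_2$ if and only if their projections to some set of worlds of this size differ. Such a certificate can be checked in polynomial time by (4).

For hardness we reduce from satisfiability, as [Bh23] do for Bayesian networks. Let $\mathbf P_2$ have the random clauses

```
x(V) : _.
y(C) : _ :- first(C).
y(D) : _ :- y(C),   x(V), next(C,D), pos(D,V).
y(D) : _ :- y(C), \+x(V), next(C,D), neg(D,V).
```

and let $\mathbf P_1$ have the additional clause `g : _ :- y(C), last(C)`. In both structures the internal part computes the transitive closure of $next$, and a constraint forbids cycles.

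Encode a CNF formula with clauses $1,\dots,m$ by the facts $first(0)$, $last(m)$ and $next(j-1,j)$ for $1\le j\le m$. Let $pos$ and $neg$ record the literals of each clause. Then $y(m)$ belongs to some possible world exactly if the formula is satisfiable.

In that case $g$ can be true under $\mathbf P_1$ but not under $\mathbf P_2$. Otherwise the additional clause fires in no possible world, and the structures are equivalent.

b), c) We encode polynomials by counting, following the idea of [IR95]. Let $F^+$ and $F^-$ be polynomials in $n_1,\dots,n_r$ with natural coefficients. Write each as a sum of at most $l\ge1$ monomials with coefficient one and degree at most $h$.

Take one sort, constants $a,c_1,\dots,c_l$, unary external predicates $u_1,\dots,u_r$ and an external predicate $t(X,J,Y_1,\dots,Y_h)$. If the $j$-th monomial of $F^\pm$ is $n_{i_1}\cdots n_{i_g}$, let
$$\theta_j^\pm:=\bigl(J\doteq c_j\wedge u_{i_1}(Y_1)\wedge\dots\wedge u_{i_g}(Y_g)\wedge Y_{g+1}\doteq a\wedge\dots\wedge Y_h\doteq a\bigr).$$
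The constraints state that $t$ is equivalent to
$$\Bigl(X\doteq a\wedge\bigvee_j\theta_j^+\Bigr)\vee\Bigl(\neg(X\doteq a)\wedge\bigvee_j\theta^-_j\Bigr).$$
They are obtained by putting the negation of this equivalence into disjunctive normal form.

Let $n_i$ be the size of $u_i$, and note that every $\bar n\in\mathbb N^r$ arises from a database. The number of $t$-tuples with first entry $x$ is $F^+(\bar n)$ if $x=a$, and $F^-(\bar n)$ otherwise.

Let $\mathbf P_2$ have the random clauses $w(X):\_$ and $w(a):\_$, and let $\mathbf P_1$ additionally have $w(X):\_\leftarrow t(X,J,Y_1,\dots,Y_h)$. The distributions of $\mathbf P_2$ are exactly the product distributions in which $w(a)$ is false with probability $\beta$ and every other $w(x)$ is false with probability $\alpha$, where $0\le\beta\le\alpha\le1$. Giving the additional clause the probability $p$ multiplies $\beta$ by $(1-p)^{F^+(\bar n)}$ and $\alpha$ by $(1-p)^{F^-(\bar n)}$. Hence
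$$\mathbf P_{1/2}\text{ are equivalent on }\mathcal E\iff F^+(\bar n)\ge F^-(\bar n).$$

For b), take $F^+=n_1$ and $F^-=n_2$. Stratified Datalog is contained in least fixed-point logic, and hence in finite-variable infinitary logic [Li04, Chapters 10 and 11]. So the statement that two given programs yield the same answers is expressed by an infinitary sentence with some finite number $m$ of variables.

Consider the two databases that consist of the constants and of disjoint sets $u_1,u_2$ of further individuals, with sizes $(m,m)$ and $(m,m+1)$ respectively. Since $t$ has a quantifier-free definition, Duplicator wins the $m$-pebble game on them by preserving constants, equalities and membership in $u_{1/2}$. The sentence therefore has the same truth value in both databases, whereas $\mathbf P_{1/2}$ are equivalent only on the first.

For c), let $Q$ be an integer polynomial and choose $F^\pm$ with $F^+-F^-=Q^2-1$. The structures are equivalent on every database exactly if $Q$ has no zero in $\mathbb N^r$. This is undecidable [Ma93]. □
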